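# Removing Latent Post-treatment Bias without Recovering the Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are an unknown injective mixture of latent confounders and latent post-treatment variables, both adjusting for them and ignoring them give biased causal effects. The existing remedy first recovers every latent variable. In this paper, we ask what the data reveal about the average treatment effect (ATE) when that recovery is impossible. We assume overlap, independence of the two latent groups given the treatment, and an outcome regression that is additive across the groups. We first prove that the ATE is identified whenever the Hellinger transform of the post-treatment variables is entire and has no zeros. This covers Gaussian shifts and Poisson counts, with unknown latent dimensions and arbitrary injective mixing. We then show that this condition is also necessary within a broad log-concave class. Finally, we determine the statistical cost. For Gaussian shifts, given a polynomially accurate estimate of the propensity log-odds, the minimax error is of order $\log\log n/\log n$ if the post-treatment variables affect the outcome polynomially. If their effect is unrestricted, it is of order $(\log\log n)^{-2}$.

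## 1 Introduction

Causal conclusions from observational data usually rest on covariate adjustment. Adjustment removes confounding, but it creates a new bias if the covariates respond to the treatment. When the responsive covariates are known, the analyst can leave them out.

Zhu et al. (2025) studied a harder situation, in which every covariate may blend confounders with post-treatment variables. In their example, the skills listed in a job posting reflect both the type of job and the decision to offer it online. Their method, CiVAE, recovers each latent coordinate, sorts the coordinates by independence tests, and adjusts for the confounders. The recovery step requires the latent distribution to vary with treatment and outcome in at least twice as many directions as there are latent variables. A binary treatment and an outcome with independent additive Gaussian noise supply at most three (Appendix B.1).

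The ATE, however, is a single number. **Can latent post-treatment bias be removed when the confounders cannot be recovered, and at what cost?**

Two difficulties arise. First, an unknown nonlinear mixing erases the geometry of the latent space, and equally valid models can disagree about what the confounder is. Second, both latent groups predict treatment and outcome, so an association produced by one group might be credited to the other.

We address these difficulties through the propensity score. Its log-odds split into a confounder term and an independent post-treatment term, whatever the mixing. We reweight the outcome by complex powers of the odds and obtain a meromorphic function. If the post-treatment variables satisfy a ***zero-free*** condition, all its poles come from the confounders, and they determine the confounding bias. We prove this together with a converse (Theorem 4.1). A quantitative Liouville theorem (Lemma 4.2) and matching constructions then give the minimax rates (Theorem 4.3). To our knowledge, these are the first identification results for such scrambled covariates that bypass latent recovery, and the first minimax rates for them.

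## 2 Problem Formulation

We observe a binary treatment $T$, an outcome $Y\in\mathbb R$, and covariates $\boldsymbol X=f(\boldsymbol C,\boldsymbol M)$. The confounders $\boldsymbol C$ and post-treatment variables $\boldsymbol M$ are latent vectors of unknown dimensions. Write $p=P(T=1)\in(0,1)$, and let $P_t,\mathbb E_t$ denote conditioning on $T=t$. Following Zhu et al. (2025), the target and the naive contrast are

$$ATE=\mathbb E\big[\mathbb E[Y|T=1,\boldsymbol C]-\mathbb E[Y|T=0,\boldsymbol C]\big],\qquad DEV(\emptyset)=\mathbb E_1Y-\mathbb E_0Y .$$

The ATE is *identified* in a class of models if any two members with the same law of $(\boldsymbol X,T,Y)$ have the same ATE. **Our aim** is to decide when this holds, and how well the ATE can then be estimated from $n$ independent observations.

## 3 Theoretical Analysis of the Propensity Score

### 3.1 Preliminaries and Assumptions

Unless stated otherwise, a *model* satisfies the following two assumptions.

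**Assumption 1.** *(i) The map $f$ is Borel and injective on a set of probability one. (ii) $\boldsymbol C\perp\boldsymbol M\mid T$. (iii) $P(T=1|\boldsymbol C)$ is bounded away from $0$ and $1$, and the laws of $\boldsymbol M$ under $P_0$ and $P_1$ are equivalent.*

**Assumption 2.** *$\mathbb E[Y|T=t,\boldsymbol C,\boldsymbol M]=g_t(\boldsymbol C)+h_t(\boldsymbol M)$, where $\mathbb Eh_t(\boldsymbol M)^2<\infty$ and $\mathbb Ee^{\lambda|g_t(\boldsymbol C)|}<\infty$ for some $\lambda>0$.*

Dependence within each group is unrestricted, and the treatment may interact with either group. Appendix C treats measurement noise and some effects of $\boldsymbol C$ on $\boldsymbol M$.

### 3.2 The True ATE as a Splitting Problem

**Definition 1.** ***(Scores).*** *Let $A$, $B$ and $L$ be the log-likelihood ratios $\log(dP_1/dP_0)$ of $\boldsymbol C$, $\boldsymbol M$ and $\boldsymbol X$, respectively.*

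The score $A$ is bounded by Assumption 1(iii). The score $L=\operatorname{logit}P(T=1|\boldsymbol X)-\operatorname{logit}p$ is determined by the observed law. For $s\in[0,1]$, so are

$$\Phi(s)=\mathbb E_0e^{sL},\qquad H_t(s)=\mathbb E_t\big[Ye^{(s-t)L}\big],\qquad R_t(s)=H_t(s)/\Phi(s).$$

Their latent counterparts are

$$\varphi(s)=\mathbb E_0e^{sA},\qquad \Psi(s)=\mathbb E_0e^{sB},\qquad G_t(s)=\mathbb E_0\big[g_te^{sA}\big],$$

$$R_t^C=G_t/\varphi,\qquad R_t^M(s)=\mathbb E_0\big[h_te^{sB}\big]/\Psi(s).$$

**Lemma 3.1.** *We have $L=A+B$ and, on $[0,1]$,*

$$\Phi=\varphi\Psi,\qquad R_t=R_t^C+R_t^M. \tag{1}$$

*With $b_t=R_t^C(1)-R_t^C(0)$,*

$$ATE=DEV(\emptyset)-p\,b_0-(1-p)\,b_1. \tag{2}$$

It therefore suffices to split $R_t$ into its two summands, up to a constant. All proofs are in Appendix A.

### 3.3 Examples in the Linear Case

The linear mediator and correlator models of Zhu et al. (2025) satisfy our assumptions once the assignment has overlap and $\boldsymbol M$ has Gaussian noise. Even in linear models, the confounder need not be recoverable.

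**Proposition 3.2.** *Let $C=A$ have a smooth positive density on a compact interval, and let $M=B\sim\mathcal N(t-\frac12,1)$ under $P_t$. Put $U=F(A|L)$, where $F$ is the conditional distribution function. Compare the mixings $\boldsymbol X=(L,U)$ and $\boldsymbol X=(L,1-U)$.*

*(i) With $Y=C+M$, the observed laws coincide. Yet, viewed as functions of $\boldsymbol X$, neither confounder is a function of the other.*

*(ii) With the non-additive outcome $Y=X_2-\frac12$, the observed laws coincide and the ATEs have opposite signs.*

Part (ii) shows that additivity cannot simply be dropped. Nor can overlap. If $C$ and $M$ are independent $\mathcal N(t,1)$ variables under $P_t$ and $Y=M$, exchanging their roles changes the ATE from $1$ to $0$.

## 4 Methodology

### 4.1 Identifiability of the ATE

The function $\Psi$ is the Hellinger transform of the two laws of $\boldsymbol M$. It depends only on the law $\beta$ of $B$ under $P_0$.

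**Definition 2.** *The law $\beta$ is **zero-free** if $\Psi$ is finite on $\mathbb R$ and has no zero in $\mathbb C$. It is **regular** if it has a density, on $\mathbb R$ or on a lattice, that lies within constant factors of a log-concave function or sequence.*

A Gaussian shift $\boldsymbol M\sim\mathcal N(\boldsymbol m_t,\Sigma)$ with Mahalanobis distance $\sigma$ has $\Psi(s)=e^{\sigma^2s(s-1)/2}$. A Poisson count with means $\lambda_0,\lambda_1$ has

$$\Psi(s)=\exp\big(\lambda_0^{1-s}\lambda_1^s-(1-s)\lambda_0-s\lambda_1\big).$$

Both are zero-free. The property survives independent concatenation and injective transformation.

**Theorem 4.1.** *(i) The ATE is identified in the class of all models whose $\beta$ is zero-free.*

*(ii) If $\beta$ is regular and not zero-free, there are two models with this $\beta$ and bounded outcomes that have the same law of $(\boldsymbol C,\boldsymbol M,T)$, the same law of $(\boldsymbol X,T,Y)$, and different ATEs.*

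*Hence, for regular $\beta$, the ATE is identified among models with score law $\beta$ if and only if $\beta$ is zero-free.*

Part (i) requires no knowledge of $\beta$ and allows a single confounder. Part (ii) applies to the scores of Bernoulli, binomial, geometric and exponential variables. In its counterexamples, $\boldsymbol M$ consists of $B$ and one independent noise coordinate.

**Intuition.** Suppose $\beta$ is zero-free and $\Phi(\rho)=0$. Then $\varphi(\rho)=0$, so $\mathbb E_0[e^{\rho L}|\boldsymbol M]=0$. The observable weight $e^{\rho L}$ is thus orthogonal to every square-integrable function of $\boldsymbol M$, and it acts as an instrument for the confounders. Part (i) says that there are enough such instruments.

For example, let $A$ take two values at distance $\Delta$. The lowest zero of $\Phi$ in the upper half-plane has the form $\rho=x_0+i\pi/\Delta$, and $R^C_t(s)$ is an affine function of $\operatorname{expit}(\Delta(s-x_0))$. Taking the residue of Eq. (1) at $\rho$ gives a Wald-type formula:

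$$b_t=\Delta\big[\operatorname{expit}(\Delta(1-x_0))-\operatorname{expit}(-\Delta x_0)\big]\,\frac{\mathbb E_t[Ye^{(\rho-t)L}]}{\mathbb E_t[Le^{(\rho-t)L}]}.$$

### 4.2 Stability of the Split

Two zero-free explanations of the same data split $R_t$ in ways that differ by an entire function. The next lemma controls such a function using information on a finite disc.

**Lemma 4.2.** *For each $w\ge1$ there are constants $c_w,r_w$ with the following property. Let $\psi(s)=\mathbb Ee^{sW}$ for a real random variable with $|W|\le w$. If $D$ is entire, $r\ge r_w$, and*

$$|D(s)\psi(s)|\le\psi(\operatorname{Re}s)\qquad\text{for }|s|\le r,$$

*then $\sup_{[0,1]}|D'|\le c_w/(\log r)^2$.*

**Intuition.** The function $D$ can grow away from the real axis only where $\log\psi$ is curved. The total curvature is at most $2w$, and it must be shared among about $\log r$ scales. This gives one factor of $\log r$. The growth rate also loses a little at every scale, and these losses accumulate to give the second factor.

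### 4.3 ATE Estimator and Minimax Rates

Fix $K\ge10$. Let $\mathcal G$ be the class of models in which $\boldsymbol M$ is a Gaussian shift of any dimension and

$$\sigma\le K,\quad |A|\le K,\quad |g_t|\le K,\quad \mathbb E_tY^2\le K^2,\quad 1/K\le p\le1-1/K.$$

For $d\ge1$, let $\mathcal G_d$ be the subclass in which $h_0,h_1$ are polynomials of degree at most $d$.

Since $f$ is only measurable, we take as input a pilot $\hat L$, independent of the sample, with

$$\mathbb E\big(\hat L(\boldsymbol X)-L\big)^2\le n^{-2a}\qquad\text{for a fixed }a\in(0,\tfrac12]. \tag{3}$$

Set $k=\lfloor a\log n/(5\log\log n)\rfloor$. The estimator has three steps.

1. Clip $\hat L$ to $[-\log n,\log n]$.
2. Estimate the moments $\mathbb E[\mathbb 1\{T=t\}Y^iL^j]$, for $t,i\in\{0,1\}$ and $0\le j\le k$, by sample averages with the clipped pilot.
3. Select a model in the class whose moments fit these estimates in maximum norm to within $1/n$ of the best fit, and return its ATE.

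The selection is made measurable by restricting it to a countable dense set of moment vectors.

**Theorem 4.3.** *Let*

$$\varepsilon_n=\frac1{(\log\log n)^2}\ \text{ for }\mathcal G,\qquad \varepsilon_n=\frac{\log\log n}{\log n}\ \text{ for }\mathcal G_d .$$

*For all large $n$, with constants depending only on $K,d,a$:*

*(i) Under Eq. (3), $\mathbb E|\widehat{ATE}-ATE|\lesssim\varepsilon_n$ uniformly over the class.*

*(ii) The class contains two models, with the same propensity function and the same regressions $\mathbb E[Y|T=t,\boldsymbol X]$, such that every estimator has mean absolute error $\gtrsim\varepsilon_n$ under one of them. For $\mathcal G$, the two models also share the law of $(\boldsymbol C,\boldsymbol M,T)$.*

Thus accuracy $\varepsilon$ over $\mathcal G$ takes $\exp\exp(\Theta(\varepsilon^{-1/2}))$ observations. Exact knowledge of the usual nuisance functions does not improve this order.

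## 5 Conclusions

In this paper, we show that latent post-treatment bias can be identified even when the confounders cannot. For regular score laws, the complex zeros and the finiteness of one transform decide the matter. The minimax rates show that this identification is statistically very weak, so useful finite-sample guarantees need further structure. Our results concern additive outcomes, and the rates concern noise-free covariates. We do not study the computational cost of the estimator and report no experiments.

# Appendix

## A Theoretical Analysis

### A.1 Proof of Lemma 3.1

By conditional independence, the likelihood ratio of $(\boldsymbol C,\boldsymbol M)$ is $e^{A+B}$. An injective Borel map has a Borel inverse on its range, so $L=A+B$. Hence $H_t(s)=\mathbb E_0[(g_t+h_t)e^{sA}e^{sB}]$, and independence gives Eq. (1).

Next, $b_t=\mathbb E_1g_t-\mathbb E_0g_t$ and $ATE=\mathbb Eg_1+\mathbb E_1h_1-\mathbb Eg_0-\mathbb E_0h_0$. Therefore

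$$DEV(\emptyset)-ATE=(\mathbb E_1g_1-\mathbb Eg_1)+(\mathbb Eg_0-\mathbb E_0g_0)=(1-p)b_1+pb_0.\qquad\square$$

### A.2 Proof of Proposition 3.2

The likelihood ratio is $e^L$, so $A$ has the same law given $L$ in both arms. Thus $U$ and $1-U$ are uniform and independent of $(L,T)$, and the observed laws agree in both parts.

(i) One confounder is obtained from the other by the continuous map $(c,l)\mapsto F^{-1}(1-F(c|l)\,|\,l)$. For each $l$, its only fixed point is the conditional median. That median increases strictly with $l$, because the conditional laws form an exponential family with natural parameter $l$. So the map depends on $l$.

(ii) The marginal law of $A$ has density $1-p+pe^A$ with respect to its law under $P_0$. Since $\mathbb E_0[Y|L]=0$,

$$ATE=\mathbb E_0\big[Y(1-p+pe^A)(e^B-1)\big]=\mathbb E_0\big[Y\big((1-p)e^{L-A}-pe^A\big)\big].$$

Given $L$, the last factor decreases strictly in $A$. The outcome increases strictly in $A$ in the first model and decreases strictly in the second. The ATEs are therefore negative and positive, respectively. □

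### A.3 Proof of Lemma 4.2

Implied constants in this proof are absolute. On $\mathbb R$, the function $\Lambda=\log\psi$ is convex with $|\Lambda'|\le w$. Put

$$\delta(x,h)=\Lambda(x+h)+\Lambda(x-h)-2\Lambda(x)=\int(h-|z-x|)_+\Lambda''(z)\,dz .$$

**Step I.** We first bound $D$ near the real axis. The function $S=\log^+|D|$ is continuous and subharmonic. Since $|\psi(s)|\le\psi(\operatorname{Re}s)$, the hypothesis gives

$$0\le S(s)\le\Lambda(\operatorname{Re}s)-\log|\psi(s)|\qquad(|s|\le r).$$

In particular, $S=0$ on $[-r,r]$.

Let $x$ be real, $y>0$ and $|x|+2y\le r$. On the circle $|s-x|=2y$, the mean of $\log|\psi|$ is at least $\Lambda(x)$. By convexity, the mean of $\Lambda(\operatorname{Re}s)$ is at most $\Lambda(x)+\delta(x,2y)/2$. The Poisson kernel is at most $3$ on the concentric disc of half the radius, so

$$S(s)\le\tfrac32\,\delta(x,2y)\qquad\text{for }|s-x|\le y. \tag{4}$$

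Taking $x=0$ gives $S\le3wr$ on $|s|\le r/2$. Define

$$m(\rho)=\sup\{S(s)/|\operatorname{Im}s|:\ |s|\le\rho,\ s\notin\mathbb R\}.$$

In either half of the disc $|s|<r/2$, the harmonic measure of the arc is $\lesssim|\operatorname{Im}s|/r$ for $|s|\le r/4$. The maximum principle yields $m(r/4)\lesssim w$.

**Step II.** We claim that there is an absolute $c\in(0,1)$ such that, if $\rho\le r/4$, $\theta>0$ and $\Lambda'(\rho)-\Lambda'(\rho/8)\le\theta$, then

$$m(\rho/8)\le m(\rho)\big(1-c\min\{1,m(\rho)/\theta\}\big). \tag{5}$$

Assume $m=m(\rho)>0$, and set $y=\rho\min\{1/16,\ m/(48\theta)\}$. For $x\in[\rho/4,\rho/2]$ we have $x\pm2y\in[\rho/8,\rho]$. Hence

$$\int_{\rho/4}^{\rho/2}\delta(x,2y)\,dx\le4y^2\theta .$$

By Eq. (4), the average of $S$ over the segment $I=[\rho/4,\rho/2]+iy$ is at most $24y^2\theta/\rho\le my/2$.

The function $\Gamma(s)=m\operatorname{Im}s-S(s)$ is nonnegative and superharmonic on the upper half-disc $\Omega$ of radius $\rho$. Its average over $I$ is at least $my/2$. Let $Q=\{|s-i\rho/2|\le\rho/16\}$. We apply the minimum principle twice.

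- The half-disc $\{|s-iy|<3\rho/4,\ \operatorname{Im}s>y\}$ lies in $\Omega$. Its harmonic measure, seen from any point of $Q$, has density $\gtrsim1/\rho$ on $I$. Thus $\Gamma\gtrsim my$ on $Q$.
- In $\Omega\setminus Q$, the harmonic measure of $\partial Q$ is $\gtrsim\operatorname{Im}s/\rho$ for $|s|\le\rho/8$, by Hopf's lemma and scaling. Thus $\Gamma(s)\gtrsim my\operatorname{Im}s/\rho$ there.

The same argument applies in the lower half-plane. This proves Eq. (5).

**Step III.** Let $\rho_j=8^{-j}r/4$, and let $J\asymp\log r$ be the last index with $\rho_J\ge\sqrt r$. The increments $\Lambda'(\rho_j)-\Lambda'(\rho_{j+1})$ sum to at most $2w$. So at least $J/2$ indices $j<J$ have increment at most $\theta=4w/J$. Call these indices good.

The sequence $z_j=1/m(\rho_j)\in(0,\infty]$ is nondecreasing, and $z_0\gtrsim1/w$. At a good index, Eq. (5) gives

$$z_{j+1}\ge z_j+c\min\{z_j,1/\theta\}.$$

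After $O(\log J)$ good indices we have $z_j\ge1/\theta$. For large $r$, at least $J/4$ good indices remain, and each adds at least $c/\theta$. Therefore $m(\sqrt r)\le m_*:=16w/(cJ^2)$.

For large $r$ we also have $1+1/m_*\le\sqrt r$. Then $|D|\le e$ on the disc of radius $1/m_*$ about any point of $[0,1]$. Cauchy's estimate gives $|D'|\le em_*$ on $[0,1]$. □

### A.4 Proof of Theorem 4.1(i)

Take two zero-free models with the same observed law, and mark the second with tildes. Fix $t$. By Cauchy–Schwarz, $\mathbb E_0[h_te^{sB}]$ is entire. Hence $D=R_t^M-\tilde R_t^M$ is entire.

Put $\psi=\varphi\tilde\varphi$, which is the Laplace transform of a bounded variable. Eq. (1) and analytic continuation give

$$D\psi=\tilde G_t\varphi-G_t\tilde\varphi\qquad\text{on }\mathbb C. \tag{6}$$

For real $x$, let $\gamma(x)=\mathbb E_0[|g_t|e^{xA}]/\varphi(x)$. Jensen's inequality under the tilted law $e^{xA}dP_0/\varphi(x)$ gives

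$$\lambda\gamma(x)\le x(\log\varphi)'(x)-\log\varphi(x)+\log\mathbb E_0e^{\lambda|g_t|}.$$

The right side is continuous. It is also $o(|x|)$, because $(\log\varphi)'(x)$ and $x^{-1}\log\varphi(x)$ have the same finite limit as $x\to+\infty$, and likewise as $x\to-\infty$. By Eq. (6),

$$|D(s)\psi(s)|\le(\gamma+\tilde\gamma)(\operatorname{Re}s)\,\psi(\operatorname{Re}s).$$

Consequently, the entire function $D_1(s)=(D(s)-D(0))/s$ tends to zero along the real axis. It also satisfies $|D_1(s)\psi(s)|\le K_1\psi(\operatorname{Re}s)$ on $\mathbb C$ for some constant $K_1$.

Apply Lemma 4.2 to $D_1/K_1$ and let $r\to\infty$. Then $D_1$ is constant, hence zero. So $D$ is constant and $b_t=\tilde b_t$. Eq. (2) completes the proof. □

### A.5 Exchanging an Effect between the Two Groups

The following construction serves both the converse and the lower bound.

**Lemma A.1.** *Let $\alpha,\beta$ be laws on $\mathbb R$ with $\int e^xd\alpha=\int e^xd\beta=1$ and $\alpha$ compactly supported. Let $u,v$ be real Borel functions bounded by $\frac12$, and put*

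$$\zeta=(u\alpha)*\beta-\alpha*(v\beta).$$

*There are two models with the same law of $(\boldsymbol C,\boldsymbol M,T)$ such that:*

1. *Under $P_0$, $A\sim\alpha$ and $B\sim\beta$. Also $\boldsymbol M=(B,N)$, with $N$ an independent standard Gaussian.*
2. *$p=\frac12$, $|g_t|,|h_t|\le1$, $L=X_1$ and $Y=X_2+X_3$.*
3. *The observed laws are within total variation distance $\int(1+e^x)\,d|\zeta|(x)$.*
4. *The ATEs are $0$ and $\frac13\int v(x)(e^x-1)\,d\beta(x)$.*

*Proof.* Under $P_0$, draw independently $A\sim\alpha$, $B\sim\beta$, standard Gaussians $N,N'$, and a uniform variable $V$. Set $\boldsymbol C=(A,N',V)$, $\boldsymbol M=(B,N)$, $dP_1=e^{A+B}dP_0$ and $p=\frac12$.

Let $Y=\xi+\eta$. Here $\xi=g(A,N')$ and $\eta=h(B,N)$ take values in $(-1,1)$ and are quantile transforms, strictly increasing in their second arguments. Their conditional laws are as follows.

- In the first model, $\xi$ has density $(1+y\,u(A))/2$ given $A$, and $\eta$ is uniform given $B$. Put $\boldsymbol X'=(A+B,\xi,\eta)$.
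- In the second model, $\eta$ has density $(1+y\,v(B))/2$ given $B$, and $\xi$ is uniform given $A$. Put $\boldsymbol X'=(A+B,\eta,\xi)$.

Under $P_0$, the two laws of $\boldsymbol X'$ differ by $\frac14x_2\,\zeta(dx_1)\,dx_2\,dx_3$. Under $P_1$, this difference is multiplied by $e^{x_1}$.

To make the mixing injective, fix a Borel bijection $\iota:\mathbb R^2\to\mathbb R$. In each model, let $U$ be the conditional distribution function of $\iota(A,V)$ given $\boldsymbol X'$, evaluated at $\iota(A,V)$. This conditional law has no atoms. It is the same in both arms, because the likelihood ratio is a function of $\boldsymbol X'$. So $U$ is uniform and independent of $(\boldsymbol X',T)$.

Set $\boldsymbol X=(\boldsymbol X',U)$. The conditional quantile function recovers $(A,V)$ almost surely, and then $B,N,N'$ are recovered too. This gives Assumption 1 and properties 1–3.

Finally, $ATE=\mathbb E_1\eta-\mathbb E_0\eta$. The conditional mean $\mathbb E[\eta|B]$ is $0$ in the first model and $v(B)/3$ in the second, which gives property 4. □

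### A.6 Proof of Theorem 4.1(ii)

Let $q$ be the density of $\beta$, comparable to a log-concave $\bar q$. In the lattice case, let $\Delta$ be the spacing. For $\rho\in\mathbb C$, consider

$$w_-(x)=\int_{y\le x}e^{\rho(y-x)}d\beta(y),\qquad w_+(x)=-\int_{y>x}e^{\rho(y-x)}d\beta(y).$$

**Step I.** We choose $\rho$ and $w\in\{w_-,w_+\}$ with $|w|\lesssim q$ almost everywhere.

*Case 1: $\Psi$ is finite on $\mathbb R$.* Let $\rho$ be a zero of $\Psi$, so that $w_-=w_+=:w$. The function $e^{x\operatorname{Re}\rho}\bar q(x)$ is integrable and log-concave. On its support, the ratio of its left tail integral to its value is nondecreasing, and the corresponding right tail ratio is nonincreasing. Using $w_-$ to the left of a fixed point inside the support and $w_+$ to its right gives $|w|\lesssim q$. Outside the support, $w=0$.

*Case 2: $s_+=\sup\{s:\Psi(s)<\infty\}$ is finite.* The support is then unbounded on the right. Every slope of $\log\bar q$ is at least $-s_+$, since otherwise $\Psi$ would be finite beyond $s_+$. So $\bar q(y)\le e^{s_+(x-y)}\bar q(x)$ for $y\le x$. Any $\rho$ with $\operatorname{Re}\rho>s_+$ works, with $w=w_-$. If instead $\Psi$ diverges on the negative axis, use the mirror argument with $w_+$.

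We may take $\rho\notin\mathbb R$, and in the lattice case $e^{\Delta\rho}\notin(0,\infty)$. In Case 1 this is automatic, because $\Psi>0$ on $\mathbb R$.

**Step II.** In the continuous case $w'+\rho w=q$, and on the lattice $w(x)-e^{-\rho\Delta}w(x-\Delta)=q(x)$. So the bounded complex function $v=w/q$ satisfies

$$\int v(x)e^{sx}d\beta(x)=\chi(s)\Psi(s)\qquad(0\le s\le1),$$

where $\chi(s)=1/(\rho-s)$ or $\chi(s)=1/(1-e^{\Delta(s-\rho)})$, respectively. In both cases $\chi(1)\ne\chi(0)$.

**Step III.** We find a compactly supported regular law $\alpha$, of the same type as $\beta$, whose transform $\varphi$ vanishes at $\rho$.

In the continuous case, take a density proportional to $e^{-x\operatorname{Re}\rho}$ on an interval of length $2\pi/|\operatorname{Im}\rho|$. In the lattice case, $0$ is a convex combination of finitely many powers of $e^{\Delta\rho}$. So $e^{\Delta\rho}$ is a root of a polynomial with nonnegative coefficients. Multiply it by a long sum $1+z+\dots+z^N$ to remove gaps, and use the normalized coefficients as masses on $\Delta\mathbb Z$. In either case, translate $\alpha$ so that $\varphi(1)=1$.

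Case 1 and Step II, applied to $\alpha$, give a bounded $u$ with $\int ue^{sx}d\alpha=\chi\varphi$. By uniqueness of Laplace transforms, $(u\alpha)*\beta=\alpha*(v\beta)$. Moreover,

$$\int v(x)(e^x-1)\,d\beta(x)=\chi(1)-\chi(0)\neq0.$$

Multiply $u$ and $v$ by a small complex constant that makes this number positive, and take real parts. Lemma A.1 applies with $\zeta=0$. □

### A.7 Proof of Theorem 4.3

#### A.7.1 Part I: Upper Bounds

**Step I.** We first bound the moment errors. The score $L$ is uniformly sub-Gaussian, so clipping it changes each moment by less than any fixed negative power of $n$. On the clipping interval, $x^j$ is bounded by $(\log n)^k$ and has Lipschitz constant at most $k(\log n)^k$.

By Eq. (3), Cauchy–Schwarz and the variance of a sample mean, each estimated moment has mean absolute error $\lesssim k(\log n)^kn^{-a}$. Also $k^k\le(\log n)^k\le n^{a/5}$. Markov's inequality then shows that all errors are at most $k^{-2k}$, except with probability $\lesssim k^2n^{-2a/5}=o(\varepsilon_n)$.

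The ATE is bounded on the class. It therefore suffices to compare two models whose moments differ by at most $3k^{-2k}$. Their values of $p$ and $DEV(\emptyset)$ differ by $\lesssim k^{-2k}$. By Eq. (2) and the symmetry between the arms, it remains to bound $|b_0-\tilde b_0|$.

**Step II.** Put $\psi=\varphi\tilde\varphi$ and $D=R_0^M-\tilde R_0^M$. The entire function $F=\psi\,(R_0-\tilde R_0)$ has two expressions:

$$F=D\psi+G_0\tilde\varphi-\tilde G_0\varphi=e^{-(\sigma^2+\tilde\sigma^2)s(s-1)/2}\big(H_0\tilde\Phi-\tilde H_0\Phi\big).$$

Since $|g_0|,|\tilde g_0|\le K$ and $\psi(0)=\psi(1)=1$, the first expression gives

$$|D(s)\psi(s)|\le2K\psi(\operatorname{Re}s)+|F(s)|, \tag{7}$$

$$|b_0-\tilde b_0|\le|D(1)-D(0)|+|F(0)|+|F(1)|. \tag{8}$$

By Cauchy–Schwarz, $F$ and each function in the second expression are $\lesssim e^{c_1|s|^2}$, with $c_1=c_1(K)$. Their Taylor coefficients at $0$ therefore have uniformly bounded $\ell^1$ norms.

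The $j$th coefficients of $(1-p)H_0$ and $(1-p)\Phi$ are the moments used by the estimator, divided by $j!$. Write

$$H_0\tilde\Phi-\tilde H_0\Phi=(H_0-\tilde H_0)\tilde\Phi-\tilde H_0(\Phi-\tilde\Phi).$$

It follows that the degree-$k$ Taylor polynomial $F_k$ of $F$ has coefficients of $\ell^1$ norm $\lesssim k^{-2k}$. Hence $|F_k(s)|\lesssim k^{-k}$ for $|s|\le k$.

**Step III (the class $\mathcal G$).** Let $r=e^{-c_1-2}\sqrt k$. Cauchy's estimates on $|s|=\sqrt k$ give $|F-F_k|\lesssim e^{-k}$ for $|s|\le r$. On this disc $\psi(\operatorname{Re}s)\ge e^{-2Kr}$. So, for large $k$, Eq. (7) gives

$$|D(s)\psi(s)|\le(2K+1)\psi(\operatorname{Re}s)\qquad(|s|\le r).$$

Lemma 4.2 and Eq. (8) yield $|b_0-\tilde b_0|\lesssim(\log k)^{-2}\asymp(\log\log n)^{-2}$.

**Step IV (the class $\mathcal G_d$).** For real $s$, $R^M_0(s)$ is the mean of $h_0$ under $\mathcal N(\boldsymbol m_0+s(\boldsymbol m_1-\boldsymbol m_0),\Sigma)$. Thus $D$ is a polynomial of degree at most $d$. By Eq. (7) it is uniformly bounded on $[-1,1]$, so its coefficients are bounded. The first expression for $F$ then gives $|F(s)|\lesssim e^{3K|s|}$.

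Let $r=k/(100K)$. Cauchy's estimates on $|s|=k/K$ give $|F-F_k|\lesssim e^{3k}100^{-k}\le e^{-k}$ for $|s|\le r$. Since $\psi\ge e^{-k/50}$ on $[-r,r]$, Eq. (7) gives $|D|\lesssim1$ there. Markov's polynomial inequality gives $|D'|\lesssim d^2/r$ on $[-r,r]$. Hence $|b_0-\tilde b_0|\lesssim1/k$. □

#### A.7.2 Part II: Lower Bound for $\mathcal G$

By Le Cam's two-point argument, it suffices to find two models whose observed laws are $O(n^{-2})$ apart in total variation and whose ATEs differ by $\gtrsim\varepsilon_n$. Set

$$J=\log(8\log n),\qquad N_0=\lceil e^J\rceil,\qquad \ell=\sum_{j=1}^{N_0}\frac1j\asymp J,\qquad\kappa=\frac1{25\ell}.$$

Let $\tau=\kappa+\sum_{j\le N_0}\tau_j$, where the $\tau_j$ are independent and uniform on $[-\kappa/(j\ell),\kappa/(j\ell)]$. Then $0\le\tau\le2\kappa$ and $\mathbb E\tau=\kappa$. Let $\omega$ be the law of $\tau$. Differentiating each of its first $N$ convolution factors once shows, in total variation norm, that

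$$\|\omega^{(N)}\|\le N!\,(\ell/\kappa)^N\qquad(0\le N\le N_0). \tag{9}$$

**Step I.** Let $q(x)=e^{-\cosh x}$ and $u_*(x)=\mathbb E\,q(x+i\tau)/q(x)$. We show that $|u_*|\le6$ on $[-J,J]$.

Fix such an $x$ and put $\lambda=|\sinh x|$. Then

$$u_*(x)=\int e^{-iz\sinh x}\,w(z)\,d\omega(z),\qquad w(z)=\exp\big((1-\cos z)\cosh x+i(z-\sin z)\sinh x\big).$$

For complex $|z|\le3\kappa$, we have $|1-\cos z|+|z-\sin z|\le|z|^2$. Hence $|w(z)|\le w_*:=e^{9\kappa^2(\lambda+1)}$. Cauchy's estimates give $|w^{(j)}|\le j!\,\kappa^{-j}w_*$ on $[0,2\kappa]$. By Leibniz's rule, Eq. (9) and $\ell\ge2$,

$$\|(w\omega)^{(N)}\|\le N!\,\kappa^{-N}w_*\sum_{j=0}^N\ell^j\le2w_*(N\ell/\kappa)^N .$$

Integrate by parts $N=\lfloor\kappa\lambda/(e\ell)\rfloor\le N_0$ times. Since $\kappa/(e\ell)=25\kappa^2/e>9\kappa^2$,

$$|u_*(x)|\le2w_*e^{-N}\le2e^{1+9\kappa^2}\le6.$$

**Step II.** Let $\alpha_*$ be the law of $x/J-a_0$ when $x$ has density proportional to $q$. Let $\alpha$ be the same law conditioned on $|x|\le J$. Choose $a_0\in[-1,1]$ so that $\int e^yd\alpha(y)=1$. Then $\alpha$ is supported in $[-2,2]$.

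Regard $u_*$ as a function of $y=x/J-a_0$. Let $\beta=\mathcal N(-\frac12,1)$ and

$$v_*(y)=\mathbb E\exp\Big(-\frac{i\tau(y+1/2)}J+\frac{\tau^2}{2J^2}\Big),$$

so that $|v_*|\le2$. A contour shift and a Gaussian integral give, respectively,

$$\frac{\int u_*e^{sy}d\alpha_*}{\int e^{sy}d\alpha_*}=\mathbb Ee^{-i\tau s/J}=\frac{\int v_*e^{sy}d\beta}{\int e^{sy}d\beta}. \tag{10}$$

Thus $(u_*\alpha_*)*\beta=\alpha_**(v_*\beta)$.

**Step III.** Apply Lemma A.1 to $\alpha$ and $\beta$, with $u=\operatorname{Im}u_*/12$ on the support of $\alpha$ and $v=\operatorname{Im}v_*/12$. Both models lie in $\mathcal G$.

By Step II, $\zeta$ arises only from the discarded tails $|x|>J$. There, both $q$ and $|u_*|q$ are at most $e^{-(\cosh x)/2}$. Therefore

$$\int(1+e^y)\,d|\zeta|(y)\lesssim\int_J^\infty e^xe^{-e^x/4}dx=4e^{-e^J/4}=4n^{-2}.$$

By Eq. (10) at $s=0$ and $s=1$, the ATEs differ by

$$\frac1{36}\,\mathbb E\sin(\tau/J)\ge\frac{\kappa}{72J}\asymp\frac1{(\log\log n)^2}.\qquad\square$$

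#### A.7.3 Part III: Lower Bound for $\mathcal G_d$

In this part let $k=\lceil10\log n/\log\log n\rceil$ and $\nu=1/(4k)$. Let $W'\sim\mathcal N(0,\nu)$, and let $W$ follow its $k$-point Gauss–Hermite quadrature law. Then $|W|\le2\sqrt{k\nu}=1$, and the moments of $W$ and $W'$ agree through order $2k-1$.

In the first model take $A=0$ and $\sigma^2=1+\nu$. In the second take $A=W-\log\mathbb Ee^W$ under $P_0$, and $\sigma^2=1$. In both, set $p=\frac12$, $\boldsymbol C=(A,V)$, $M=B\sim\mathcal N((t-\frac12)\sigma^2,\sigma^2)$ under $P_t$, and $Y=A+B$. Let $\boldsymbol X=(L,U)$, with $V$ and $U$ constructed as in Lemma A.1.

Both models lie in $\mathcal G_1$ and have $Y=L=X_1$. Each has $ATE=\sigma^2$, so the gap is $\nu\asymp\varepsilon_n$. It remains to compare the laws of $L$. Put

$$\epsilon^2=\sum_{j\ge2k}\frac{(\mathbb EW^j-\mathbb EW'^j)^2}{j!}\le2\sum_{j\ge2k}\Big(\frac1{j!}+\nu^j\Big)\lesssim k^{-k}.$$

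Let $N$ be an independent standard Gaussian. The density of $W+N$ relative to that of $N$ is $\sum_j\mathbb EW^j\,\mathrm{He}_j/j!$, and likewise for $W'$. By orthogonality of the Hermite polynomials, the densities of $W+N$ and $W'+N$ are within $\epsilon$ in $L^1$.

By Cauchy–Schwarz, the centering constants $\log\mathbb Ee^W$ and $\log\mathbb Ee^{W'}=\nu/2$ differ by $\lesssim\epsilon$. So the two densities of $L$ under $P_0$ are $\lesssim\epsilon$ apart in $L^1$. Under $P_1$ they are multiplied by $e^x$, and Cauchy–Schwarz bounds their distance by $\lesssim\sqrt\epsilon\lesssim k^{-k/4}\le n^{-2}$. □

## B Related Work

### B.1 Latent Post-Treatment Bias

The closest work is Zhu et al. (2025), from which we take the model and the estimand. Their theorem builds on identifiable VAEs (Khemakhem et al., 2020). With $\boldsymbol Z=(\boldsymbol C,\boldsymbol M)$, it needs the differences of $\log p(\boldsymbol z|y,t)$ across values of $(y,t)$ to span at least $2\dim\boldsymbol Z\ge4$ dimensions, modulo constants.

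Suppose $Y=\mu_T(\boldsymbol Z)$ plus independent $\mathcal N(0,\varsigma^2)$ noise. These differences then lie in the span of $\mu_0$, $\mu_1$ and $L-(\mu_1^2-\mu_0^2)/(2\varsigma^2)$. So that theorem does not cover such outcomes, whereas Theorem 4.1 does under Assumptions 1–2. Their framework permits non-additive outcomes, so the two sets of assumptions are not nested.

Xie et al. (2024) assume separate proxies for the two groups. Vollmer et al. (2026) use a single proxy that is independent of treatment and outcome given the confounder. Caetano et al. (2026) handle known bad controls using their pre-treatment values.

### B.2 Deconvolution and Borrowed Tools

The additive form of classifier log-odds under nonlinear mixing is familiar from Hyvärinen & Morioka (2016). Our use of conditional distribution functions to build mixings is the Darmois construction (Hyvärinen & Pajunen, 1999).

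The pair $(L,Y)$ resembles an errors-in-variables regression with regressor $A$ and error $B$. Reiersøl (1950) treated linear relations with Gaussian errors. Schennach & Hu (2013) and Gassiat et al. (2022) treat nonlinear relations whose outcome error is independent of the measurement error. In our problem the outcome may depend on that error through an unknown function. Gassiat et al. also cross-multiply transforms and extrapolate their Taylor polynomials, as we do in Appendix A.7.1.

Studying convolution factors through complex zeros is classical (Linnik & Ostrovskii, 1977). The limiting case $r=\infty$ of Lemma 4.2 can be derived from standard results on functions of exponential type (Levin, 1996). We know of no earlier source for the finite-disc bound or for the matching construction. The cutoff in Eq. (9) is standard (Hörmander, 1983, §1.3).

Moment projection and the quadrature argument of Appendix A.7.3 follow Wu & Yang (2020). Kotekal (2024) obtained the rate $\log\log n/\log n$ for estimating a Gaussian variance with bounded means, and our result for $\mathcal G_d$ is a causal analogue. The slower rate for $\mathcal G$ has a different source, since it persists when the entire latent distribution is known.

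## C Extending the Identification Theorem

**Unequal covariances.** Theorem 4.1(i) remains true if the class is enlarged by all models with $\boldsymbol M\sim\mathcal N(\boldsymbol m_t,\Sigma_t)$ under $P_t$ and polynomial $h_t$. The tilted law of $\boldsymbol M$ has precision $(1-s)\Sigma_0^{-1}+s\Sigma_1^{-1}$, which is singular only for real $s$. So $R_t^M$ is rational with real poles. Eq. (6) and the positivity of $\psi$ on $\mathbb R$ show that $D$ has no real poles. Thus $D$ is entire, and the rest of the proof is unchanged.

**Latent interactions.** Suppose $\boldsymbol M=\boldsymbol\phi(\boldsymbol C)+\boldsymbol M'$ with $\boldsymbol M'\perp\boldsymbol C\mid T$, and suppose $h_t$ is linear. The change of variables to $(\boldsymbol C,\boldsymbol M')$ is absorbed into $f$ and $g_t$ and leaves the ATE unchanged. Theorem 4.1(i) applies whenever the rewritten model meets its hypotheses.

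**Noisy covariates.** Suppose $\boldsymbol X=f(\boldsymbol C,\boldsymbol M)+\boldsymbol\epsilon$. Let the noise be independent of $(\boldsymbol C,\boldsymbol M,T,Y)$, with a known characteristic function that is nonzero almost everywhere. As in Khemakhem et al. (2020), dividing characteristic functions recovers the law of $(f(\boldsymbol C,\boldsymbol M),T,Y)$. Hence Theorem 4.1(i) still holds.
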